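\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ud}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\uM}{\underline M}
\newcommand{\ug}{\underline\gamma}

\begin{document}

\title[Limits of myopic prevention]{Limits of myopic self-protection and self-insurance under exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In their Markovian setting, Ceci and Cretarola obtain the optimal self-protection and self-insurance efforts from a myopic rule, which uses only the current claim intensity. We study how far this extends, for exponential utility and zero interest rate. For bounded intensities in a general filtration, the rule is optimal for all cost and impact functions if and only if revealing the occupation measure of the intensity leaves the compensator of the claims unchanged. For Hawkes claims with bounded deterministic baseline and bounded kernel of mass at most $n<1$, we compute the exact worst-case ratio $\kappa$ of the myopic to the optimal certainty-equivalent cost. No function of the current intensity guarantees a ratio below $\sqrt\kappa$, and no strategy that does not know the kernel guarantees one below $(1+\sqrt\kappa)/2$. When $\kappa$ is finite, the first bound is attained under an explicit condition, and the second is attained for convex pure self-protection. If full self-insurance is allowed, all three ratios are infinite for every $n>0$.
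\end{abstract}

\maketitle

\section{Introduction}

A firm exposed to cyber attacks can patch its systems, so that fewer attacks succeed, or keep backups, so that a successful attack costs less. In the terminology of Ehrlich and Becker \cite{EB}, the first measure is self-protection and the second is self-insurance. The two look alike if only the next claim is counted. They differ when claims are contagious, because a prevented claim triggers no further claims, whereas a claim that has merely been made cheap still does.

Dynamic self-protection under exponential utility is studied in \cite{BHK} for compound Poisson losses and in \cite{BCCS} for losses with jump clusters. Ceci and Cretarola \cite{CC} treat both instruments in a general filtration and describe the optimum by a backward stochastic differential equation (BSDE). Their Proposition 5.1 removes the BSDE when the intensity is driven by a Markov factor that does not jump with the claims. The agent then minimizes an explicit function of the current intensity and needs no knowledge of its dynamics. We call this the \emph{myopic rule}. Later work on reducing both frequency and severity concerns a static Bernoulli loss \cite{Chong} and ruin in the classical risk model \cite{KS}. Near-optimal feedback controls for a specified Hawkes model are studied in \cite{DP}. We are not aware of a converse to the result of \cite{CC}, or of worst-case guarantees for prevention rules under unknown contagion.

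Working in the framework of \cite{CC} with zero interest rate, we reach three conclusions.

(A) For bounded intensities, the myopic rule is optimal for all cost and impact functions exactly when the claims carry no information about the time that the intensity spends at each level (Theorem \ref{thm:iff}). This includes some models that are not Cox processes.

(B) Consider Hawkes claims \cite{Hawkes} with bounded deterministic baseline and bounded kernel of mass at most $n<1$, and suppose that the agent always retains at least a fraction $\ug$ of each claim. The worst ratio of the myopic to the optimal certainty-equivalent cost is the constant $\kappa$ in \eqref{kappa}. For $\ug>0$ it tends to $1+n/((1-n)\ug)$ as risk aversion vanishes.

(C) In the same class, no function of the current intensity has a worst ratio below $\sqrt\kappa$. No strategy that does not know the kernel has one below $(1+\sqrt\kappa)/2$, even if it uses the whole observed history. For finite $\kappa$, the first bound is attained under condition \eqref{cond}, which holds for pure self-protection and, when $\ug>0$, for small risk aversion. The second is attained for pure self-protection with convex cost and impact functions. If $\ug=0$, or if risk aversion exceeds an explicit threshold, no finite ratio can be guaranteed.

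Several ingredients have precedents. Comparing with a better informed optimum, and choosing the geometric mean of two extreme prices, are standard in online algorithms \cite{EFKT}. An expression of the form $(1+\sqrt\kappa)/2$ occurs as the price of anarchy for queueing delays in \cite{Rough}. The fixed point equation behind $\kappa$ is the one for the total size of a Poisson cluster, see \cite{BT}. Our upper bounds adapt the doubling of variables from \cite{CL} to pairs of claim histories.

Section \ref{sec:model} sets up the problem and Section \ref{sec:iff} discusses (A). The upper and lower bounds in (B) and (C) are proved in Sections \ref{sec:upper} and \ref{sec:lower}, respectively. Appendix \ref{app} contains the proof of Theorem \ref{thm:iff}.

\section{Modeling framework}\label{sec:model}

Let $(\Omega,\F,\PP^0;\mathbb F)$ satisfy the usual conditions on $[0,T]$. Claims of size $Z_i>0$ occur at times $T_i$, with counting process $N$ and jump measure $m=\sum_i\delta_{(T_i,Z_i)}$. Under $\PP^0$ the compensator of $m$ is $\nu^0(\ud t,\ud z)=\lambda^0_tF(\ud z)\ud t$, and $\widetilde m^0=m-\nu^0$. The risk aversion $\eta>0$ and the claim size law $F$ are fixed, and we write
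\[
\M(v)=\int_0^\infty e^{\eta vz}F(\ud z),\qquad M=\M(1).
\]

\begin{assumption}
We have $M<\infty$, and $0<\lambda^0_t\le\Lambda(1+N_{t^-})$ for a constant $\Lambda$.
\end{assumption}

\begin{definition}
A \emph{technology} consists of a set $U=[0,\zeta_1]\times[0,\zeta_2]$, continuous non-decreasing costs $c_i$ with $c_i(0)=0$, and continuous non-increasing impact functions $\gamma^{(1)}:[0,\zeta_1]\to(0,1]$ and $\gamma^{(2)}:[0,\zeta_2]\to[0,1]$ with $\gamma^{(i)}(0)=1$. A \emph{strategy} is a $U$-valued predictable process $\bu=(u^{(1)},u^{(2)})$.
\end{definition}

For $\bu\in U$ we abbreviate
\[
c_\bu=c_1(u^{(1)})+c_2(u^{(2)}),\qquad \gamma_\bu=\gamma^{(1)}(u^{(1)}),\qquad M_\bu=\M(\gamma^{(2)}(u^{(2)})).
\]
All our changes of measure are covered by the following standard fact (compare \cite{SH}).

\begin{proposition}\label{prop:gir}
Let $g(t,z)\ge0$ be predictable, with $\int g(t,z)F(\ud z)\le C$ for a constant $C$. Then
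\[
L^g_t=\prod_{T_i\le t}g(T_i,Z_i)\,\exp\Big(-\int_0^t\!\!\int(g-1)\,\ud\nu^0\Big)
\]
is a $\PP^0$-martingale, and $m$ has compensator $g\,\nu^0$ under $L^g_T\cdot\PP^0$.
\end{proposition}

\begin{proof}
The process $L^g$ is a nonnegative local martingale. Stopped at $T_j$, it has expected total variation at most $2(C+1)\Lambda(1+j)T$, so it is a martingale. Girsanov's theorem \cite[Chapter III]{JS} and Gronwall's lemma give $\E^0[L^g_{T\wedge T_j}N_{T\wedge T_j}]\le e^{C\Lambda T}$. Hence
\[
\E^0[L^g_T]\ge1-\E^0[L^g_{T_j};\,T_j\le T]\ge1-e^{C\Lambda T}/j .
\]
Let $j\to\infty$ and apply Girsanov's theorem again.
\end{proof}

A strategy $\bu$ defines the measure $\PP^\bu$ corresponding to $g=\gamma_{\bu_t}$. Its cumulative outlay and its cost are
\[
C^\bu_t=\int_0^tc_{\bu_s}\ud s+\sum_{T_i\le t}\gamma^{(2)}(u^{(2)}_{T_i})Z_i,\qquad
K(\bu)=\log\E^\bu\big[e^{\eta C^\bu_T}\big].
\]
Thus $K(\bu)/\eta$ is the certainty equivalent of the total outlay. The problem of \cite{CC} with zero interest rate is to attain $K^*=\inf_\bu K(\bu)$.

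We use the Hamiltonian of \cite{CC} with an additional charge $x$ per claim:
\[
\psi^\bu(\lambda,x)=\eta c_\bu+\gamma_\bu\lambda\,(M_\bu e^x-1),\qquad H(\lambda,x)=\min_{\bu\in U}\psi^\bu(\lambda,x).
\]
Both are non-decreasing in $x$, and in $\lambda\ge0$ when $x\ge0$. Moreover, $H$ is concave in $\lambda$ and $H(0,x)=0$.

For a bounded predictable process $x$, let $\PP^{\bu,x}$ be the measure corresponding to $g=\gamma_{\bu_t}\exp(\eta\gamma^{(2)}(u^{(2)}_t)z+x_t)$. Comparing the two densities gives, for every stopping time $\tau\le T$,
\begin{equation}\label{tilt}
\E^\bu\big[e^{\eta C^\bu_\tau}\big]=\E^{\bu,x}\Big[\exp\Big(\int_0^\tau\psi^{\bu_t}(\lambda^0_t,x_t)\,\ud t-\int_0^\tau x_t\,\ud N_t\Big)\Big].
\end{equation}

\begin{definition}
A \emph{feedback rule} is a Borel map $\ba:(0,\infty)\to U$, identified with the strategy $\ba(\lambda^0_t)$. It is \emph{myopic} if $\ba(\lambda)$ minimizes $\psi^\bu(\lambda,0)$ for every $\lambda$.
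\end{definition}

Borel minimizers exist because $U$ is compact and $\psi$ is continuous.

\section{Optimality of the myopic rule}\label{sec:iff}

Let $\Pi=\int_0^T\delta_{\lambda^0_t}\,\ud t$ be the occupation measure of the intensity. It records how long each level is visited and forgets the order of the visits.

\begin{theorem}\label{thm:iff}
Assume that $0<\lambda^0\le\Lambda$. The following are equivalent.
\begin{itemize}
\item[(i)] For every technology, every myopic rule is optimal.
\item[(ii)] For every technology, some myopic rule is optimal.
\item[(iii)] The measure $m$ keeps the compensator $\nu^0$ when $\mathbb F$ is initially enlarged by $\Pi$. That is, for all bounded Borel $\phi$ and bounded predictable $G$,
\begin{equation}\label{orth}
\E^0\Big[\phi(\Pi)\int_0^T\!\!\int_0^\infty G(t,z)\,\widetilde m^0(\ud t,\ud z)\Big]=0.
\end{equation}
\end{itemize}
In this case $K^*=\log\E^0\big[\exp\int_0^TH(\lambda^0_t,0)\,\ud t\big]$.
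\end{theorem}

The proof is given in Appendix \ref{app}.

\subsection{Examples of risk models}
All intensities in this subsection are bounded.

(i) \emph{Cox models.} Suppose that $m$ keeps its compensator when the whole path of $\lambda^0$ is revealed at time zero. Then \eqref{orth} holds, with no Markov assumption.

(ii) \emph{Claims that reorder the intensity.} Let $T=3$ and $\lambda^0=1$ on $[0,1]$. If $N_1=0$, let $\lambda^0$ equal $1$ on $(1,2]$ and $2$ on $(2,3]$. Otherwise exchange these two values. The path of $\lambda^0$ reveals whether $N_1=0$, so this is not a model of type (i). However, $\Pi=2\delta_1+\delta_2$ is deterministic, and the myopic rule is always optimal.

(iii) \emph{Strong Markov factors.} Let $\lambda^0_t=\Gamma(t,Y_{t^-})$, where $Y$ is c\`adl\`ag, strong Markov in $\mathbb F$ with Borel transition kernels, and does not jump at claim times. For continuous $f$, the martingale $X_t=\E^0[e^{\int f\ud\Pi}\mid\F_t]$ equals $e^{\int_0^tf(\lambda^0_s)\ud s}\varphi(t,Y_t)$ for a bounded Borel $\varphi$. Let $X'$ be the same expression with $Y_{t^-}$ in place of $Y_t$. The predictable process $X'-X_-$ equals $\Delta X$ at claim times and vanishes outside a countable set of times. For $\phi(\Pi)=e^{\int f\ud\Pi}$, the left side of \eqref{orth} is therefore
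\[
\E^0\sum_{T_i\le T}G(T_i,Z_i)\Delta X_{T_i}=\E^0\int_0^T\!\!\int G\,(X'-X_-)\,\ud\nu^0=0 .
\]
The monotone class theorem gives \eqref{orth} for all $\phi$.

(iv) \emph{The simple Markov property is not enough.} In the natural filtration of the claims, let $\lambda^0_t=1+\mathbf 1_{\{T_1<t\}}$. This is a function of $Y_t=(t-T_1)^+$. The process $Y$ is continuous and $\mathbb F$-Markov, since $T_1$ is exponential and $Y$ moves deterministically once it is positive. But $\Pi$ determines $\{N_T=0\}$ up to a null set. For the indicator of this event and $G=1$, the left side of \eqref{orth} is $-Te^{-T}$. So the myopic rule fails for some technology. The Markov hypothesis in \cite[Proposition 5.1]{CC}, whose proof evaluates the value function at claim times, should thus be read in the strong sense.

\section{The contagion case: upper bounds}\label{sec:upper}

Fix $n\in(0,1)$ and $\ug\in[0,1]$. Let $\mathcal H(n)$ be the class of models, with any horizon and filtration, in which
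\[
\lambda^0_t=\mu(t)+\sum_{T_i<t}h(t-T_i).
\]
Here $\mu>0$ and $h\ge0$ are bounded deterministic Borel functions, $h=0$ on $(-\infty,0]$, and $\int h\le n$. Let $\mathcal T(\ug)$ be the class of technologies with $\gamma^{(2)}\ge\ug$. The case $\ug=1$ is pure self-protection, and $\ug=0$ allows full self-insurance.

Let $b_0=0$, $b_{j+1}=Me^{nb_j}-1$, and $b=\lim_jb_j$. Thus $b$ is the smallest positive solution of $b=Me^{nb}-1$, or $+\infty$ if there is none. The function $(1+p)e^{-np}$ is maximal at $p=1/n-1$, so
\begin{equation}\label{thr}
b<\infty\iff nMe^{1-n}\le1,\qquad\text{and then}\quad n(1+b)\le1.
\end{equation}
With $\uM=\M(\ug)$, we define
\begin{equation}\label{kappa}
\kappa=\frac{\uM e^{nb}-1}{\uM-1},
\end{equation}
where $\kappa=+\infty$ if $b=\infty$ or $\ug=0$.

A feedback rule and an optimal strategy generate different claims, and so they face different intensities. The next result reduces their comparison to three inequalities at a single intensity level.

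\begin{theorem}[Comparison Theorem]\label{thm:comp}
Let $b<\infty$ and $\rho\ge1$. Suppose that a feedback rule $\ba$ satisfies, for all $\lambda>0$,
\begin{align}
\psi^{\ba(\lambda)}(\lambda,nb)&\le b\lambda,\label{c1}\\
\psi^{\ba(\lambda)}(\lambda,x)&\le\rho H(\lambda,x/\rho)\qquad\text{for }x\in\{0,nb\}.\label{c2}
\end{align}
Then $K(\ba)\le\rho K^*$ in every model of $\mathcal H(n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a pointwise inequality.} For fixed $\bu$, the difference $\psi^{\ba(\lambda)}(\lambda,x)-\rho\psi^\bu(\lambda,x/\rho)$ is a convex function of $e^{x/\rho}$. Hence \eqref{c2} holds for all $x\in[0,nb]$. We claim that
\begin{equation}\label{point}
\psi^{\ba(\lambda)}\big(\lambda,\min\{\rho x,nb\}\big)\le\rho H(\lambda',x)+b(\lambda-\lambda'),\qquad 0\le\lambda'\le\lambda,\quad x\ge0.
\end{equation}
The right side is concave in $\lambda'$, so it suffices to check the endpoints. The case $\lambda'=0$ follows from \eqref{c1} and the case $\lambda'=\lambda$ from \eqref{c2}, by monotonicity in $x$.

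\emph{Step 2: a lower bound for $K^*$.} For a finite counting measure $\sigma$ on $[0,T]$, of mass $|\sigma|$, put $\lambda_\sigma(t)=\mu(t)+\int h(t-s)\sigma(\ud s)$. With $\sigma_t=\sum_{T_i\le t}\delta_{T_i}$ we have $\lambda^0_t=\lambda_{\sigma_{t^-}}(t)$. Fix $k\ge1$, and let $R=\sup\mu+k\sup h$ and $\ell_\sigma=\lambda_\sigma\wedge R$. On bounded Borel functions $v(t,\sigma)\ge1$ that are non-decreasing in $\sigma$, define
\begin{multline*}
\mathcal Sv(t,\sigma)=e^{-R(T-t)}+\int_t^Te^{-R(s-t)}\min_{\bu\in U}\Big\{\big(R+\eta c_\bu-\gamma_\bu\ell_\sigma(s)\big)v(s,\sigma)\\
+\gamma_\bu\ell_\sigma(s)M_\bu\, v(s,\sigma+\delta_s)\Big\}\,\ud s.
\end{multline*}
The expression in braces is non-decreasing in both values of $v$. Since $M_\bu v(s,\sigma+\delta_s)\ge v(s,\sigma)$, it is also non-decreasing in $\ell_\sigma(s)$ and at least $R$. So $\mathcal S$ preserves this class of functions. It is a contraction for the norm $\sup e^{Ct}|v(t,\sigma)|$ when $C$ is large.

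Let $W\ge0$ be the logarithm of the fixed point, and put $\Delta W(t,\sigma)=W(t,\sigma+\delta_t)-W(t,\sigma)\ge0$. Then $W$ is bounded, Lipschitz in $t$, and
\begin{equation}\label{W}
-\partial_tW(t,\sigma)=H\big(\ell_\sigma(t),\Delta W(t,\sigma)\big)\ \text{ a.e.},\qquad W(T,\sigma)=0.
\end{equation}
Let $x_t=\Delta W(t,\sigma_{t^-})$. Following $W(t,\sigma_t)$ along a path, we obtain for any strategy $\bu$
\[
W(0,0)=\int_0^TH(\lambda^0_t\wedge R,x_t)\,\ud t-\int_0^Tx_t\,\ud N_t\le\int_0^T\psi^{\bu_t}(\lambda^0_t,x_t)\,\ud t-\int_0^Tx_t\,\ud N_t .
\]
By \eqref{tilt}, $W(0,0)\le K^*$.

\emph{Step 3: the cost of $\ba$ up to the $k$-th claim.} Let $A_0=0$. For $1\le j\le k$ and $|\sigma|\le k-j$, define $A_j$ by $A_j(T,\sigma)=0$ and
\begin{equation}\label{A}
-\partial_tA_j(t,\sigma)=\psi^{\ba(\lambda_\sigma(t))}\big(\lambda_\sigma(t),\,A_{j-1}(t,\sigma+\delta_t)-A_j(t,\sigma)\big).
\end{equation}
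This is a linear equation for $e^{A_j}$ with bounded coefficients, and its solution is bounded and at least $1$. The process $A_{k-N_t}(t,\sigma_t)$ vanishes at $\tau=T\wedge T_k$. For $t\le\tau$, let $x_t$ be the jump it would make if a claim occurred at $t$, and let $x_t=0$ afterwards. The exponent in \eqref{tilt} is then constant, and we get
\[
\log\E^\ba\big[e^{\eta C^\ba_{T\wedge T_k}}\big]=A_k(0,0).
\]

\emph{Step 4: comparison of two histories.} We show by induction on $j$ that, whenever $\sigma'\le\sigma$ and $|\sigma|\le k-j$,
\begin{equation}\label{double}
A_j(t,\sigma)\le G(t):=\rho W(t,\sigma')+b\int_t^T\big(\lambda_\sigma(s)-\lambda_{\sigma'}(s)\big)\ud s.
\end{equation}
This is clear for $j=0$. For $j\ge1$, apply the induction hypothesis to the pairs $(\sigma+\delta_t,\sigma'+\delta_t)$ and $(\sigma+\delta_t,\sigma')$. Since $\int h\le n$,
\[
A_{j-1}(t,\sigma+\delta_t)\le G(t)+\min\{\rho\Delta W(t,\sigma'),nb\}.
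\]
Also $\ell_{\sigma'}=\lambda_{\sigma'}$, because $|\sigma'|\le k$. For almost every $t$ with $A_j(t,\sigma)>G(t)$, relations \eqref{A}, \eqref{point} and \eqref{W} therefore yield
\[
-\partial_tA_j(t,\sigma)\le\rho H\big(\lambda_{\sigma'}(t),\Delta W(t,\sigma')\big)+b\big(\lambda_\sigma(t)-\lambda_{\sigma'}(t)\big)=-G'(t).
\]
So the Lipschitz function $A_j(\cdot,\sigma)-G$ is non-decreasing on every interval where it is positive. It vanishes at $T$, and \eqref{double} follows.

Taking $j=k$ and $\sigma=\sigma'=0$ gives $A_k(0,0)\le\rho W(0,0)\le\rho K^*$. We conclude by Step 3 and monotone convergence as $k\to\infty$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa<\infty$ and fix a technology in $\mathcal T(\ug)$. The following bounds hold in every model of $\mathcal H(n)$.
\begin{itemize}
\item[(i)] Every myopic rule satisfies $K(\ba)\le\kappa K^*$.
\item[(ii)] Assume that
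\begin{equation}\label{cond}
\uM e^{nb}(1-nb)\ge1,
\end{equation}
which always holds if $\ug=1$. Define $x_*$ by $\uM e^{x_*}-1=\sqrt\kappa\,(\uM-1)$. Every feedback rule that minimizes $\psi^\bu(\lambda,x_*)$ satisfies $K(\ba)\le\sqrt\kappa\,K^*$.
\item[(iii)] If $\ug=1$ and $c_1,\gamma^{(1)}$ are convex, there is a feedback rule, independent of $T,\mu,h$, with $K(\ba)\le\frac12(1+\sqrt\kappa)K^*$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\ug=1$, the left side of \eqref{cond} is $(1+b)(1-nb)=1+b(1-n(1+b))$, which is at least $1$ by \eqref{thr}.

Fix $\lambda$ and write $\psi^\bu(\lambda,x)=y_\bu+z_\bu\,\pi(x)$, where
\[
\pi(x)=\frac{\uM e^x-1}{\uM-1},\qquad y_\bu=\eta c_\bu+\gamma_\bu\lambda\Big(\frac{M_\bu}{\uM}-1\Big),\qquad z_\bu=\gamma_\bu\lambda M_\bu\Big(1-\frac1{\uM}\Big).
\]
We have $y_\bu\ge0$, $0\le z_\bu\le z_{\mathbf 0}$, $\pi(0)=1$ and $\pi(nb)=\kappa$. If $\ba$ minimizes $y_\bu+sz_\bu$ for some $s\le\kappa$, then
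\[
y_\ba+\kappa z_\ba\le y_{\mathbf 0}+sz_{\mathbf 0}+(\kappa-s)z_{\mathbf 0}=\psi^{\mathbf 0}(\lambda,nb)=b\lambda,
\]
so \eqref{c1} holds.

Next, $\rho\,\pi(nb/\rho)\ge\kappa$ is obvious for $\rho=\kappa$. Under \eqref{cond} it holds for all $\rho\ge1$. Indeed, the derivative of $\pi(x)/x$ has the sign of $1-\uM e^x(1-x)$, which is nonpositive on $(0,nb]$. In all three cases, \eqref{c2} therefore follows from
\begin{equation}\label{two}
y_\ba+z_\ba\le\rho\min_\bu(y_\bu+z_\bu),\qquad y_\ba+\kappa z_\ba\le\min_\bu(\rho y_\bu+\kappa z_\bu).
\end{equation}
A minimizer of $y_\bu+z_\bu$ satisfies \eqref{two} with $\rho=\kappa$. A minimizer of $y_\bu+\sqrt\kappa z_\bu$ satisfies it with $\rho=\sqrt\kappa$. Theorem \ref{thm:comp} gives (i) and (ii).

For (iii), let $\rho=(1+\sqrt\kappa)/2$, so that $1<\rho<\kappa$ and $\kappa-1=4\rho(\rho-1)$. We may restrict to $u^{(2)}=0$, and then $y_\bu,z_\bu$ are convex in $\bu$. Let $\ba'$ minimize $y_\bu+z_\bu$ and let $\ba''$ minimize $\rho y_\bu+\kappa z_\bu$, with corresponding values $(y',z')$ and $(y'',z'')$. Put $\Delta_y=y''-y'$ and $\Delta_z=z'-z''$. Minimality gives $\Delta_z\le\Delta_y\le(\kappa/\rho)\Delta_z$, so both are nonnegative.

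We take $\ba=(1-\theta)\ba'+\theta\ba''$ with $\theta\in[0,1]$ to be chosen. By convexity, $\ba$ satisfies \eqref{c1}, and
\[
y_\ba\le y'+\theta\Delta_y,\qquad z_\ba\le z''+(1-\theta)\Delta_z .
\]
Hence \eqref{two} holds as soon as
\[
\theta\Delta_y+(1-\theta)\Delta_z\le\rho\Delta_z,\qquad\theta\Delta_y+\kappa(1-\theta)\Delta_z\le\rho\Delta_y.
\]
If $\Delta_y\le\rho\Delta_z$, take $\theta=1$. Otherwise $\Delta_z>0$ and $s=\Delta_y/\Delta_z>\rho$, and we take $\theta=(\rho-1)/(s-1)$. The first inequality is then an equality. The second reduces to $4(\rho-1)(s-\rho)\le(s-1)^2$, which is the arithmetic--geometric mean inequality. These choices are Borel in $\lambda$, so Theorem \ref{thm:comp} applies.
\end{proof}

\begin{remark}
Fix $\ug>0$ and let $\eta\to0$. Then $\uM-1\sim\eta\ug\,\E^0[Z]$ and $b\sim\eta\,\E^0[Z]/(1-n)$, where $Z$ has law $F$. Thus $e^{nb}(1-nb)=1-O(\eta^2)$, condition \eqref{cond} holds for small $\eta$, and $\kappa\to1+n/((1-n)\ug)$. For $n=1/2$ and $\ug=1/10$, the charge $x_*$ lowers the limiting worst ratio from $11$ to $\sqrt{11}\approx3.32$.
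\end{remark}

\section{The contagion case: lower bounds}\label{sec:lower}

We now show that none of the constants in Theorem \ref{thm:upper} can be lowered.

\begin{definition}
A strategy is \emph{kernel-blind} if $\bu_t$ is a measurable function of $t$, the claims before $t$, the path $(\lambda^0_s)_{s\le t}$, and an $\F_0$-measurable uniform random variable. This function may depend on all the data except $h$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $n\in(0,1)$ and $\ug\in[0,1]$, with $\kappa=+\infty$ allowed, and let $\rho>0$.
\begin{itemize}
\item[(i)] If $\rho<\kappa$, there are a technology in $\mathcal T(\ug)$ and a model in $\mathcal H(n)$ in which every myopic rule has $K(\ba)>\rho K^*$.
\item[(ii)] If $\rho<\sqrt\kappa$, there are a technology in $\mathcal T(\ug)$ and two models in $\mathcal H(n)$, differing only in $h$, such that every feedback rule has $K(\ba)>\rho K^*$ in at least one of them.
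\item[(iii)] If $\rho<\frac12(1+\sqrt\kappa)$, the conclusion of \textup{(ii)} holds for all kernel-blind strategies.
\end{itemize}
In \textup{(i)} and \textup{(iii)}, the functions $c_1$ and $\gamma^{(1)}$ can be taken affine.
\end{theorem}

The examples begin with a period of concentrated exposure, during which prevention is worthwhile. The claims triggered by this period are then spread so thinly in time that no effort against them is worth its cost.

\subsection{A family of models}
Assume that $\ug>0$. Fix an integer $k\ge1$ and numbers $q,D>0$, $\epsilon\in(0,1/2)$ and $\beta\in(0,1]$. On $U=[0,1-\epsilon]\times[0,1]$, define a technology in $\mathcal T(\ug)$ by
\[
\gamma^{(1)}(s)=1-s,\quad\eta c_1(s)=qs^\beta,\quad\M(\gamma^{(2)}(s))=M-(M-\uM)s,\quad\eta c_2(s)=\epsilon s.
\]
For $S\ge D$, let
\[
T=D+2kS,\qquad\mu=\mathbf 1_{[0,D]}+\frac{\epsilon D}T\mathbf 1_{(D,T]},\qquad h_0=0,\qquad h_1=\frac nS\mathbf 1_{(S,2S]}.
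\]
We write $K_i$ and $K_i^*$ for the costs under the kernel $h_i$. In both models $\lambda^0=1$ on $[0,D]$. Finally, put
\[
p_0=\uM-1,\quad p_1=\uM e^{nb_k}-1,\quad B=1+b_{2k+1},\quad\chi_i(s)=qs^\beta+(1-s)p_i .
\]

\begin{proposition}\label{prop:ex}
We have
\begin{equation}\label{opt}
K_0^*\le D(p_0+2\epsilon B),\qquad K_1^*\le D(q+2\epsilon B).
\end{equation}
For each $i\in\{0,1\}$ and each strategy $\bu$, there is a probability $\Q_i$, equal to $\PP^0$ on $\F_0$, under which $N$ has intensity at most $B\lambda^0$ and
\begin{equation}\label{low}
K_i(\bu)\ge\E^{\Q_i}\int_0^D\chi_i(u^{(1)}_t)\,\ud t-o(1).
\end{equation}
Here $o(1)\to0$ as $S\to\infty$ with the other parameters fixed, uniformly in $\bu$.
\end{proposition}

\begin{proof}
For $x\ge0$, the definition of the technology gives
\begin{align}
\psi^\bu(1,x)&\ge q(u^{(1)})^\beta+(1-u^{(1)})(\uM e^x-1),\label{e1}\\
\psi^\bu(\lambda,x)-\psi^{\mathbf 0}(\lambda,x)&\ge u^{(1)}(q-\lambda Me^x)+u^{(2)}(\epsilon-\lambda Me^x).\label{e2}
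\end{align}
For $h_0$, use \eqref{tilt} with $x=0$ and let $\Q_0=\PP^{\bu,0}$. Since $M\le B$, the intensity bound holds, and \eqref{low} follows from \eqref{e1} and Jensen's inequality. The strategy equal to $(0,1)$ on $[0,D]$ and to $\mathbf 0$ afterwards gives the bound on $K^*_0$.

For $h_1$, define deterministic functions on $[0,T]$ by
\[
x(t)=\int_t^Th_1(s-t)\,p(s)\,\ud s,\qquad p(t)=Me^{x(t)}-1 .
\]
This is a finite backward recursion, because $h_1$ vanishes on $[0,S]$. By induction on $j$, we have $x(t)\ge nb_j$ for $t\le T-2jS$, and, for $j\ge1$, $p(t)\le b_j$ for $t\ge T-jS$. In particular, $x\ge nb_k$ on $[0,D]$ and $Me^x\le B$ on $[0,T]$.

Let $\Q_1=\PP^{\bu,x}$, so that the intensity bound holds. Since $\int_0^Tx\,\ud N=\int_0^Tp\,(\lambda^0-\mu)\,\ud t$ and $\psi^{\mathbf 0}(\lambda,x)=\lambda p$, formula \eqref{tilt} becomes
\begin{multline}\label{rep}
e^{K_1(\bu)}=\E^{\Q_1}\Big[\exp\Big(\int_0^D\psi^{\bu_t}(1,x(t))\,\ud t\\
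+\int_D^T\big\{\psi^{\bu_t}(\lambda^0_t,x(t))-\psi^{\mathbf 0}(\lambda^0_t,x(t))+p(t)\mu(t)\big\}\ud t\Big)\Big].
\end{multline}
The strategy equal to $(1-\epsilon,0)$ on $[0,D]$ and to $\mathbf 0$ afterwards gives the bound on $K_1^*$.

For an arbitrary strategy, $\E^{\Q_1}[N_t]\le B(2D+n\E^{\Q_1}[N_{(t-S)^+}])$. Iterating $2k+1$ times bounds $\E^{\Q_1}[N_T]$ independently of $S$ and $\bu$. The event
\[
\Omega_S=\{B(D+nN_T)\le S\min(q,\epsilon)\}
\]
therefore has $\Q_1$-probability $1-O(1/S)$. For $t>D$ we have $\lambda^0_t\le(D+nN_T)/S$, so by \eqref{e2} the second integral in \eqref{rep} is nonnegative on $\Omega_S$. By \eqref{e1}, the first is at least $I=\int_0^D\chi_1(u^{(1)}_t)\,\ud t$, and $0\le I\le D(q+p_1)$. Hence
\[
e^{K_1(\bu)}\ge\E^{\Q_1}[e^I]-O(1/S)\ge\exp\big(\E^{\Q_1}[I]\big)\big(1-O(1/S)\big),
\]
which proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
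We may assume that $\ug>0$, because $\mathcal T(0)$ contains every $\mathcal T(\ug)$ and $\kappa\to\infty$ as $\ug\downarrow0$. The ratio $\kappa_k=p_1/p_0$ increases to $\kappa$ as $k\to\infty$. Fix $k$ such that the assumption on $\rho$ holds with $\kappa_k$ in place of $\kappa$. In each case, $S$ is chosen last and sufficiently large.

(i) Let $\beta=1$. Choose $q>p_0$, and then $\epsilon$, so that $p_1>\rho(q+2\epsilon B)$ and $q(1-\epsilon)>p_0+\epsilon$. The function $\psi^\bu(1,0)$ is affine in $u^{(1)}$. It equals $p_0+\epsilon$ at $(0,1)$ and is at least $q(1-\epsilon)$ when $u^{(1)}=1-\epsilon$. So all its minimizers have $u^{(1)}=0$. By \eqref{low} and \eqref{opt}, every myopic rule satisfies $K_1(\ba)\ge Dp_1-o(1)>\rho K_1^*$.

(ii) Let $q=\sqrt{p_0p_1}$ and $\beta=\epsilon$. On $[0,D]$, a feedback rule uses the same constant effort $s=a^{(1)}(1)$ in both models. If $s\le\epsilon$, then $\chi_1(s)\ge(1-\epsilon)p_1$. If $s>\epsilon$, then $\chi_0(s)\ge q\epsilon^\epsilon$. The claim follows from Proposition \ref{prop:ex}, because both
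\[
\frac{(1-\epsilon)p_1}{q+2\epsilon B}\qquad\text{and}\qquad\frac{q\epsilon^\epsilon}{p_0+2\epsilon B}
\]
tend to $\sqrt{\kappa_k}$ as $\epsilon\to0$.

(iii) Let $q=\sqrt{p_0p_1}$, $\beta=1$ and $D<1/B$. On $[0,D]$, consider the self-protection effort that a kernel-blind strategy prescribes when no claim has yet occurred. It is the same in both models. Let $\theta$ be its average over time and over the uniform variable. We have $\Q_i(N_D=0\mid\F_0)\ge1-BD$, and $\chi_i$ is affine and nonnegative. So \eqref{low} gives
\[
K_i(\bu)\ge D(1-BD)\chi_i(\theta)-o(1).
\]
For every $\theta$,
\[
\frac{\chi_0(\theta)}{p_0}+\frac{\chi_1(\theta)}q=1+\sqrt{\kappa_k},
\]
so one of the two terms is at least $(1+\sqrt{\kappa_k})/2$. We conclude by \eqref{opt}, taking $\epsilon$ and $D$ small.
\end{proof}

\begin{remark}
In \textup{(i)} and \textup{(ii)} the length $D$ is arbitrary, so these bounds persist if an additive constant independent of the model is allowed. The proof of \textup{(iii)} uses small $D$ and concerns the pure ratio.
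\end{remark}

\begin{remark}
Access to self-insurance can harm a myopic agent by an arbitrarily large factor. Let $b<\infty$ and consider the example in \textup{(i)}, where the myopic cost is at least $D(e^{n(M-1)}-1)-o(1)$. Now withdraw self-insurance. The bound on $K_1^*$ in \eqref{opt} did not use it, so Theorem \ref{thm:upper}\,\textup{(i)} with $\ug=1$ bounds the new myopic cost by $\frac b{M-1}D(q+2\epsilon B)$. In the example, $q$ and $\epsilon$ can be made arbitrarily small by taking $\ug$ small.
\end{remark}

\begin{remark}
Two questions remain open for finite $\kappa$. If \eqref{cond} fails, we only know that the best ratio for feedback rules lies between $\sqrt\kappa$ and $\kappa$. If it holds, the best ratio for kernel-blind strategies over all of $\mathcal T(\ug)$ lies between $(1+\sqrt\kappa)/2$ and $\sqrt\kappa$. We have identified the latter ratio exactly only within the class of convex pure self-protection technologies.
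\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:iff}}\label{app}

\begin{proof}
Assume (iii). Proposition \ref{prop:gir} then applies in the enlarged filtration. It gives $\E^0[L^g_T\mid\Pi]=1$, so $\Pi$ has the same law under $\PP^{\bu,0}$ as under $\PP^0$. By \eqref{tilt},
\[
e^{K(\bu)}\ge\E^{\bu,0}\Big[\exp\int H(\lambda,0)\,\Pi(\ud\lambda)\Big]=\E^0\Big[\exp\int H(\lambda,0)\,\Pi(\ud\lambda)\Big],
\]
with equality for myopic rules. This proves (i) and the formula for $K^*$. Clearly (i) implies (ii). We now assume (ii) and prove (iii).

\emph{Step 1: technologies with a prescribed Hamiltonian.} Fix $f\in C^2[0,\Lambda+1]$ such that
\begin{equation}\label{f}
f(0)=0,\qquad f''<0,\qquad0<f'<\M(1/2)-1,
\end{equation}
and put $\Phi=\exp\int f\,\ud\Pi$. For $v\in[1/2,1)$ we define a technology on $[0,\Lambda+2]\times[0,1]$. Let $c_2=0$, and let $\gamma^{(2)}$ decrease linearly from $1$ to $v$. For $0\le y\le\Lambda+1$, let
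\[
\gamma^{(1)}(1+y)=\frac{f'(y)}{\M(v)-1},\qquad\eta c_1(1+y)=f(y)-yf'(y).
\]
On $[0,1]$, let $c_1=0$ and let $\gamma^{(1)}$ be affine. Then
\[
\psi^{(1+y,1)}(\lambda,0)=f(y)+f'(y)(\lambda-y).
\]
By strict concavity, the only myopic effort at $\lambda\in(0,\Lambda]$ is $(1+\lambda,1)$, and $H(\lambda,0)=f(\lambda)$. By (ii), this rule is optimal.

\emph{Step 2: the first order condition.} For a bounded predictable $w\ge0$, let $\Q^{w,v}$ be the measure of Proposition \ref{prop:gir} with $g=w_te^{\eta vz}$. Put $w^*_t=\gamma^{(1)}(1+\lambda^0_t)$, which is bounded away from zero. Let $\Q=\Q^{w^*,v}$, and let $\bar N$ be the $\Q$-compensated counting process.

Let $G$ be a bounded predictable process that vanishes on $\{\lambda^0<\delta\}$ for some $\delta>0$. For small $|\epsilon|$, define $y^\epsilon_t$ by $f'(y^\epsilon_t)=(1+\epsilon G_t)f'(\lambda^0_t)$, and let $\bu^\epsilon=(1+y^\epsilon,1)$. Then $y^\epsilon-\lambda^0=O(\epsilon)$ and $\psi^{\bu^\epsilon}(\lambda^0,0)=f(\lambda^0)+O(\epsilon^2)$, uniformly. The density of $\PP^{\bu^\epsilon,0}$ with respect to $\Q$ is the stochastic exponential of $\epsilon\int G\,\ud\bar N$. As the intensity is bounded, it equals $1+\epsilon\int_0^TG\,\ud\bar N+O(\epsilon^2)$ in $L^2(\Q)$. By \eqref{tilt},
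\[
e^{K(\bu^\epsilon)}=\E^\Q[\Phi]+\epsilon\,\E^\Q\Big[\Phi\int_0^TG\,\ud\bar N\Big]+O(\epsilon^2).
\]
Optimality at $\epsilon=0$ forces the linear term to vanish. By density, $\Phi$ is orthogonal in $L^2(\Q)$ to all square integrable stochastic integrals with respect to $\bar N$.

Let $X_t=\E^\Q[\Phi\mid\F_t]$. The density process $L$ of $\Q^{w,v}$ with respect to $\Q$ is square integrable and solves $\ud L=L_-(w/w^*-1)\,\ud\bar N$. Orthogonality gives $\E^\Q[\Phi L_T\mid\F_t]=X_tL_t$. Thus $X$ is a $\Q^{w,v}$-martingale for every $w$. Taking $w=w^*\mathbf 1_{[0,t]}$ and applying Bayes' formula, we find
\[
X_t=\E^0\Big[\Phi\,\mathbf 1_{\{N_T=N_t\}}\exp\Big(\int_t^T\lambda^0_s\,\ud s\Big)\,\Big|\,\F_t\Big].
\]
In particular, $X$ does not depend on $v$.

\emph{Step 3: return to $\PP^0$.} Since $\Q$ is equivalent to $\PP^0$, the bounded process $X$ is a special $\PP^0$-semimartingale. Let $A$ be its predictable finite variation part. By the Radon--Nikod\'ym theorem, there is a bounded predictable field $\Theta$ such that
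\begin{equation}\label{theta}
\E^0\sum_{T_i\le T}G(T_i,Z_i)\,\Delta X_{T_i}=\E^0\int_0^T\!\!\int G\,\Theta\,\ud\nu^0
\end{equation}
for all bounded predictable fields $G$. For constant $w$ and $g=we^{\eta vz}$, Step 2 shows that $XL^g$ is a $\PP^0$-martingale. Integration by parts and \eqref{theta} give
\[
A_t+\int_0^t\!\!\int\Theta(s,z)\,(we^{\eta vz}-1)\,\nu^0(\ud s,\ud z)=0 .
\]
Subtracting the cases $w=1$ and $w=2$, we get $\int\Theta(t,z)e^{\eta vz}F(\ud z)=0$ for almost every $(t,\omega)$ and all rational $v\in[1/2,1)$. Uniqueness of Laplace transforms gives $\Theta=0$ almost everywhere, and then $A=0$. So $X$ is a bounded $\PP^0$-martingale with $X_T=\Phi$. For $\phi(\Pi)=\Phi$, the left side of \eqref{orth} therefore equals the left side of \eqref{theta}, which is zero.

\emph{Step 4: general $\phi$.} Fix $f$ as in \eqref{f}, and let $f_1\in C^2[0,\Lambda+1]$ with $f_1(0)=0$. For $\phi(\Pi)=\exp\int(f+s(f_1-f))\,\ud\Pi$, the left side of \eqref{orth} is an entire function of $s$. It vanishes for small real $s$, because the inequalities in \eqref{f} are strict. Hence it vanishes at $s=1$. The bounded variables $\exp\int f_1\,\ud\Pi$ include $1$ and are closed under products. They generate $\sigma(\Pi)$, since $\Pi$ has total mass $T$. The monotone class theorem now gives \eqref{orth}.
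\end{proof}

\end{document}
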